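\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{\operatorname{Adv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Fourth Root Law for Adversarial Multi-Armed Bandits Against Locally Moving Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu compete against arm sequences by passing weights through a network of equivalence classes, each labeled by one of $M$ arms. If the competition makes $S$ moves in $T$ rounds and the losses have range $D$, their regret bound is $D\sqrt{SMT}$ up to logarithms. We determine how much can be saved when the network is local, in the sense that at most $1+\Gamma r$ arms are reachable from any class in $r$ moves. For oblivious losses and polynomially many classes, the minimax regret of the worst such network is, up to logarithms, $D\min\{T,(T(M+S\sqrt{\Gamma M}))^{1/2}\}$. In particular, there is a single known list of arms such that a competition walking along it, from an unknown start and at an unknown pace, forces regret of order $M^{1/4}\sqrt{ST}/\log S$ for large $T$. The lower bound hides the competition among decoys and cannot be obtained by concatenating independent bandit problems. The matching algorithm runs in polynomial time and is invariant under translations and scalings of the losses.
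\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In the adversarial multi-armed bandit problem \cite{auer,survey}, a learner selects one of $M$ arms in each of $T$ rounds and sees only the loss of that arm. Its regret compares its total loss with that of an arm sequence, called a competition. Up to logarithms, the optimal regret is $\sqrt{MT}$ against fixed arms and $\sqrt{SMT}$ against sequences with $S$ arbitrary switches \cite{auer}.

The product $SM$ appears because each switch can force a new search through all the arms. Many competitions cannot switch so freely. If the arms are the stages of a known schedule and only the timing is uncertain, then a switch has just one possible destination. We ask whether the product remains necessary in such cases.

\subsection{Competitions Described by Equivalence Classes}
Structured competitions are commonly described by hidden states and transitions between them \cite{herbster,koolen}. Gokcesu and Gokcesu \cite{source} give a general bandit algorithm of this kind. Its states, called equivalence classes, consist of an arm and arbitrary auxiliary parameters. Its expected regret is $O(D\sqrt{WMT})$, where $D$ is the unknown range of the losses and $W$ bounds the code length of the competition under the transition weights. The algorithm is translation and scale invariant. Data dependent guarantees in the same framework appear in \cite{followup}, and unknown ranges against fixed arms are studied in \cite{hadiji,chen}.

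For a competition with $S$ moves, $W$ is of order $S$ up to logarithms, however few destinations each move has. The bound is therefore always $\tilde O(D\sqrt{SMT})$. The refinements in \cite{mcmahan,eldowa} replace $M$ by a measure of disagreement within a round. That measure can remain of order $M$ when the starting class is unknown. Zhang \cite{zhang} obtains $\tilde O(\sqrt{SMT})$ for oblivious losses without knowing $S$. Zheng et al.\ \cite{zheng} improve on this rate in some regimes, for sparse losses and competitions that use few arms.

\subsection{Lower Bounds for Competition Classes}
The usual lower bound for switching competitions divides time into segments and places an independent bandit problem in each. Lower bounds for bandits with expert advice \cite{seldin,chase} show that the product of $M$ and the code length is essentially necessary when the experts are unrestricted. Neither settles the case of local transitions. For the networks that we construct, independent segments give only $\tilde O(\sqrt{T(M+\Gamma S)})$; see Remark~\ref{rem:product}.

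\subsection{Contributions and Organization}
We say that a network has growth $\Gamma$ if at most $1+\Gamma r$ arms are reachable from any class in $r$ moves. We show that, in the worst case over such networks, the product $SM$ should be replaced by
\begin{align*}
M+S\sqrt{\Gamma M}.
\end{align*}
Thus the cost of a move is the geometric mean of its number of destinations and the total number of arms. For $\Gamma=1$ and $S\ge\sqrt M$, the bound of \cite{source} can be improved by a factor $M^{1/4}$ and no more, up to logarithms. To our knowledge, both directions are new.

Several tools come from earlier work. The lower bound uses the unpredictable paths of Benjamini, Pemantle and Peres \cite{bpp}, in the form given by H\"aggstr\"om and Mossel \cite{hm}. Arias-Castro et al.\ \cite{trail} used such paths in a second moment argument to hide a signal in noise. Our passage from a random list to a known list is a form of soft covering \cite{han}. The algorithm challenges a baseline on dyadic intervals with a prior that favors the baseline, as in \cite{zhang}. It also uses fixed share \cite{herbster}, a layering in the spirit of online boosting \cite{boost}, and clipping as in \cite{chen}.

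Section~\ref{sec:problem} states the problem and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:alg} describes the algorithm, which is analyzed in Section~\ref{sec:upper}. Section~\ref{sec:conc} combines and discusses the results.

\section{Problem Description}\label{sec:problem}
There are $M\ge2$ arms, and we write $[M]=\{1,\ldots,M\}$. The losses $l_{t,a}$, for $t\in[T]$ and $a\in[M]$, are fixed before the game. Their range is
\begin{align*}
D=\max_{t,a}l_{t,a}-\min_{t,a}l_{t,a}.
\end{align*}
In round $t$ the learner selects $i_t$, possibly at random, and observes $l_{t,i_t}$.

A \emph{network} is a directed graph on a finite set $\Omega$ of equivalence classes. Each $\lambda\in\Omega$ carries an arm $\lambda(1)$, and different classes may carry the same arm. The network has \emph{growth} $\Gamma\in[M]$ if, for all $\lambda$ and all integers $r\ge0$, the classes reachable from $\lambda$ along at most $r$ edges carry at most $1+\Gamma r$ distinct arms.

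A \emph{competition} is a sequence $s_t=\lambda_t(1)$, where $\lambda_1$ is arbitrary and $\lambda_{t+1}$ either equals $\lambda_t$ or follows it along an edge. The second case is a \emph{move}, and at most $S\ge1$ moves are allowed. The learner knows the network, $S$ and $T$. Its expected regret is
\begin{align*}
R(s)=\E\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align*}
The \emph{minimax regret} is the smallest bound on $R(s)$ that a learner can guarantee for all competitions and all losses in $[0,1]$.

Our hard networks are especially simple. The \emph{$\Gamma$-network of a word} $w\in[M]^N$ has classes $[w(x),x]$ for $x\in[N]$, and an edge from position $x$ to position $x'$ whenever $1\le x'-x\le\Gamma$. It has growth $\Gamma$. For $\Gamma=1$ it is a directed path.

\section{The Hard Competition}\label{sec:lower}
We divide time into blocks and make a random set of arms slightly better in each block. This set is too sparse for the learner to find reliably. The competition uses one of its members, and the others are decoys. We show that the decoys and an irregular pace together conceal which part of the word the competition is following.

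\subsection{Notations and Definitions}
\begin{enumerate}
\item $\log$ is the natural logarithm and $\|\cdot\|$ is the Euclidean norm.
\item $k=\sqrt{\Gamma M}$ and $J=\lceil\log_2(2S)\rceil$.
\item $B=\lfloor\min\{S/(2J^2),T/k\}\rfloor$ is the number of blocks.
\item $n=\lfloor T/B\rfloor$ is the block length, and $T'=nB\ge T/2$.
\item $\mu=10/k$ is the density of good arms, and $m=\mu M$.
\item $\Delta=(600\mu n)^{-1/2}$ is the advantage of a good arm.
\end{enumerate}
Until the proof of Theorem~\ref{thm:lower}, we assume
\begin{align}
k\ge10^8,\qquad S\le T/10,\qquad B\ge1.\label{eq:main}
\end{align}
These conditions give $n\ge\max\{20J^2,k/2\}$, and hence
\begin{align}
m\ge10,\quad \frac{M}{m^2}=\frac{\Gamma}{100},\quad
\Delta\le\frac14,\quad \Delta^2T'\ge10^4.\label{eq:par}
\end{align}

\subsection{Designing the Losses in a Block}
Put each arm in the \emph{good set} $G$ independently with probability $\mu$. Given $G$, the losses in the $n$ rounds are independent Bernoulli variables, with mean $1/2-\Delta$ on $G$ and $1/2$ elsewhere. Given $G$, and independently of the losses, draw a \emph{marked arm} $\alpha$ from
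\begin{align}
\Pb(\alpha=a\mid G)=\frac1M+\frac{\one_{|G|\le2m}}{2m}
\left(\one_{a\in G}-\frac{|G|}{M}\right).\label{eq:mark}
\end{align}
These numbers are nonnegative and sum to one. By symmetry, $\alpha$ is uniform on $[M]$.

\begin{lemma}\label{lem:block}
Let $Y$ be the observations of a deterministic learner in this block, and let $f(a)=M\,\Pb(\alpha=a\mid Y)$. Then
\begin{enumerate}
\item[(i)] $\Pb(i_t\in G)\le0.03$ in every round;
\item[(ii)] $\Pb(a\in G\mid\alpha=a)\ge2/5$ for every $a$;
\item[(iii)] $\E[M^{-1}\sum_af(a)^2]\le1+\Gamma/50$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi_{t,a}$ be the posterior probability of $a\in G$ after $t$ rounds. The posterior is a product, so a round changes only the coordinate of the selected arm. Define
\begin{align*}
\psi(x)=x-\mu-\mu\log(x/\mu)\ge(\sqrt x-\sqrt\mu)^2,
\end{align*}
where the inequality follows from $\log z\le2(\sqrt z-1)$.

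Suppose the selected coordinate changes from $x$ to $x'$. Its conditional mean is $x$. By Bayes' rule, the conditional mean of $\log(x/x')$ is the Bernoulli divergence
\begin{align*}
\operatorname{kl}\left(\tfrac12-\Delta x,\tfrac12-\Delta\right)
\le\frac{\Delta^2}{1/4-\Delta^2}\le6\Delta^2.
\end{align*}
Thus $\sum_a\psi(\pi_{t,a})$ starts at zero and grows by at most $6\mu\Delta^2$ per round in expectation. For $t\le n$,
\begin{align}
\E\sum_a(\sqrt{\pi_{t,a}}-\sqrt\mu)^2\le6\mu\Delta^2n=0.01.\label{eq:hell}
\end{align}
Since $x\le2\mu+2(\sqrt x-\sqrt\mu)^2$, we have $\E\pi_{t-1,i_t}\le2\mu+0.02$. This proves (i).

When $|G|>2m$, we have $|G|\le2(|G|-m)^2/m$. The variance of $|G|$ is at most $m$, so
\begin{align}
\E\left[|G|\one_{|G|>2m}\right]\le2.\label{eq:big}
\end{align}
When $|G|\le2m$, every good arm is marked with probability at least $1/(2m)$. Hence $\Pb(\alpha\in G)\ge(m-2)/(2m)\ge2/5$, and symmetry gives (ii).

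For (iii), let $\xi_a=\Pb(a\in G,\,|G|>2m\mid Y)$, and let $\Pi$ be the orthogonal projection onto the vectors with sum zero. By \eqref{eq:mark},
\begin{align*}
f-\one=\frac{M}{2m}\Pi(\pi_n-\mu\one-\xi).
\end{align*}
We have $\E\|\pi_n-\mu\one\|^2\le0.04$ from \eqref{eq:hell}, and $\E\|\xi\|^2\le2$ from Jensen's inequality and \eqref{eq:big}. Therefore
\begin{align*}
\frac{\E\|f\|^2}{M}=1+\frac{\E\|f-\one\|^2}{M}
\le1+\frac{2.04M}{2m^2}\le1+\frac{\Gamma}{50}.
\end{align*}
\end{proof}

\subsection{Designing the Pace}
The information allowed by Lemma~\ref{lem:block}(iii) could add up over many blocks. To prevent this, we randomize the speed of the competition on every time scale, following \cite{hm}. Let $U_{j,i}$ be independent and uniform on $[0,\Gamma J]$. The position in block $b$ is
\begin{align}
X_b=\left\lfloor\sum_{b'=1}^b\Big(1+\sum_{j=0}^{J-1}U_{j,\lceil b'/2^j\rceil}\Big)\right\rfloor.
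\end{align}
Thus $X_0=0$ and
\begin{align}
1\le X_b-X_{b-1}\le2\Gamma J^2,\qquad X_B\le\Gamma S.\label{eq:speed}
\end{align}

\begin{lemma}\label{lem:pace}
Let $X'$ be an independent copy of $X$, and let $C$ count the $b\in[B]$ with $X_b=X'_b$. Then
\begin{align*}
\E(1+\Gamma/50)^C\le25/23.
\end{align*}
\end{lemma}
\begin{proof}
Let $0\le b<b+u\le B$. The set $\{b+1,\ldots,b+u\}$ contains an interval $\{(i-1)2^j+1,\ldots,i2^j\}$ with $2^j\ge u/4$ and $j<J$. Condition on $X'$ and on all variables except $U_{j,i}$. This determines $X_1,\ldots,X_b$, while $X_{b+u}$ is the integer part of a uniform variable on an interval of length $2^j\Gamma J$. So $X_{b+u}=X'_{b+u}$ has conditional probability at most $4/(\Gamma Ju)$.

Expand $(1+\Gamma/50)^C$ over subsets of $[B]$, and apply this bound to the successive gaps of each subset. Since $\sum_{u\le B}1/u\le J$,
\begin{align*}
\E(1+\Gamma/50)^C
&\le\sum_{i\ge0}\left(\frac{\Gamma}{50}\sum_{u=1}^B\frac4{\Gamma Ju}\right)^i\\
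&\le\sum_{i\ge0}(2/25)^i=25/23.
\end{align*}
\end{proof}

\subsection{Designing the Word}
A word $v\in[M]^{\{0,\ldots,\Gamma S\}}$ defines a random loss table as follows. First draw $X$. Then generate the blocks independently, conditioning the marked arm of block $b$ to be $v(X_b)$. All losses after round $T'$ are zero. The entire table is drawn before the game.

For a deterministic learner, let $P_v$ be the law of its observations. Let $P=\E_vP_v$, where $v$ is uniform over all words. Since $X$ is strictly increasing, the marked arms under $P$ are independent and uniform. The blocks under $P$ are therefore independent copies of the block in Lemma~\ref{lem:block}.

\begin{lemma}\label{lem:second}
For every deterministic learner, the likelihood ratio $\mathcal L_v=dP_v/dP$ satisfies
\begin{align*}
\E_v\E_P(\mathcal L_v-1)^2\le2/23.
\end{align*}
\end{lemma}
\begin{proof}
Let $f_b$ be the function of Lemma~\ref{lem:block} for block $b$ under $P$. By Bayes' rule, $f_b(a)$ is the likelihood ratio of the observations in that block when its marked arm is fixed to $a$. Hence
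\begin{align}
\mathcal L_v=\E_X\prod_{b=1}^Bf_b(v(X_b)).\label{eq:lr}
\end{align}
The average of $f_b$ over the arms is always one. Given the earlier blocks, each $f_b(a)$ has mean one, and Lemma~\ref{lem:block}(iii) applies.

Fix $X$ and $X'$. Draw $v$ uniformly and, independently, the observations from $P$. Put
\begin{align*}
Z_b=\prod_{j\le b}f_j(v(X_j))f_j(v(X'_j)).
\end{align*}
The position $x=\max\{X_b,X'_b\}$ exceeds all earlier positions of both paths. Thus $Z_{b-1}$ does not depend on $v(x)$.

If $X_b\ne X'_b$, averaging over $v(x)$ removes one of the two new factors. Averaging over the observations in block $b$ removes the other. In this case $\E Z_b=\E Z_{b-1}$.

If $X_b=X'_b$, averaging over $v(x)$ replaces the new factors by $M^{-1}\sum_af_b(a)^2$. In this case $\E Z_b\le(1+\Gamma/50)\E Z_{b-1}$.

It follows that $\E Z_B\le(1+\Gamma/50)^C$. Averaging over $X,X'$ and using Lemma~\ref{lem:pace} gives $\E_v\E_P\mathcal L_v^2\le25/23$. The mean of $\mathcal L_v$ is one, and the claim follows.
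\end{proof}

Lemma~\ref{lem:second} concerns a learner chosen before the word. We need a short list of words that works even for learners who know the list.

\begin{lemma}\label{lem:list}
There are words $v_1,\ldots,v_Q$, with $Q=O(MB^2\log M)$, such that for every deterministic learner the total variation distance between $P$ and $\bar P=Q^{-1}\sum_iP_{v_i}$ is at most $0.04$.
\end{lemma}
\begin{proof}
For an arbitrary array $f\in[0,M]^{B\times M}$, let $\Phi_v(f)$ be the minimum of $2$ and the right side of \eqref{eq:lr}. This function does not depend on the learner. It is $BM^{B-1}$-Lipschitz in the maximum norm. A grid of mesh $10^{-3}/(BM^{B-1})$ on its domain has $\exp(O(MB^2\log M))$ points.

Draw $Q$ words independently and uniformly. By Hoeffding's inequality and a union bound over the grid, for a suitable $Q=O(MB^2\log M)$ there is an outcome with
\begin{align*}
\frac1Q\sum_i\Phi_{v_i}(f)\ge\E_v\Phi_v(f)-0.01\quad\text{for all }f.
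\end{align*}
Fix these words. For any learner, $\E_v\mathcal L_v=1$ pointwise, so
\begin{align*}
\frac{d\bar P}{dP}\ge1-\E_v(\mathcal L_v-2)_+-0.01.
\end{align*}
Now $(x-2)_+\le(x-1)^2/4$. By Lemma~\ref{lem:second}, the distance $\E_P(1-d\bar P/dP)_+$ is at most $1/46+0.01$.
\end{proof}

\subsection{Expected Regret Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all $M\ge2$, $\Gamma\in[M]$ and $S,T\ge1$, some word of length $O(\Gamma MS^3\log M)$ has a $\Gamma$-network with minimax regret at least
\begin{align*}
c_0\min\left\{T,\sqrt{T\left(M+\frac{S\sqrt{\Gamma M}}{\log^2(2S)}\right)}\right\}.
\end{align*}
\end{theorem}
\begin{proof}
Concatenate $1,2,\ldots,M$, the alternating word $1,2,1,\ldots$ of length $S+1$, and, if \eqref{eq:main} holds, the words of Lemma~\ref{lem:list}.

By \cite[Theorem 5.1]{auer}, for $d\ge2$ arms and $u$ rounds there is a distribution of losses in $[0,1]$ under which every learner has expected regret at least $\min\{u,\sqrt{du}\}/20$ against the best arm. The first part of our word therefore forces regret $\Omega(\min\{T,\sqrt{MT}\})$. The second part forces $\Omega(\min\{T,\sqrt{ST}\})$: use independent two-armed instances in $\min\{S,T\}$ equal segments, and give the other arms loss one.

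It remains to obtain a bound of order $\min\{T,\sqrt{TSk}/J\}$. If $B=0$, it follows from the first bound because $k\le M$. If $k<10^8$ or $S>T/10$, it follows from the second. So assume \eqref{eq:main}.

Choose $i$ uniformly from $[Q]$ and generate the losses from $v_i$. This distribution does not depend on the learner, so it suffices to consider deterministic learners. Let $F$ be the fraction of the first $T'$ rounds in which a good arm is selected. Let $\hat F$ be
\begin{align*}
\frac1{\Delta T'}\sum_{t\le T'}\left(\tfrac12-l_{t,i_t}\right)
\end{align*}
clipped to $[0,1]$. Given the good sets, the observation noises are martingale differences of variance at most $1/4$. By \eqref{eq:par}, in the experiments defining both $P$ and $\bar P$,
\begin{align*}
\E|\hat F-F|\le\frac1{2\Delta\sqrt{T'}}\le0.005.
\end{align*}
Since $\hat F$ is a function of the observations, Lemmas~\ref{lem:block}(i) and~\ref{lem:list} show that, for our losses,
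\begin{align*}
\E F\le0.03+0.04+2(0.005)=0.08.
\end{align*}

Consider the competition that starts at position $0$ of $v_i$ and, in block $b$, advances to $X_b$ as fast as possible and waits there. By \eqref{eq:speed}, it makes at most $2J^2B\le S$ moves. It is on the marked arm in all but $2J^2\le n/10$ rounds of each block. By Lemma~\ref{lem:block}(ii), its expected fraction of good rounds is at least $0.36$. The expected regret is thus at least
\begin{align*}
0.28\,\Delta T'=0.28\sqrt{\frac{kBT'}{6000}}
=\Omega\left(\min\left\{T,\frac{\sqrt{TSk}}J\right\}\right).
\end{align*}
For each learner, some fixed loss table and competition attain this average.
\end{proof}

\section{The Algorithm}\label{sec:alg}
We now match Theorem~\ref{thm:lower} on every network of growth $\Gamma$. Until Section~\ref{sec:range}, the losses lie in $[0,1]$. We may assume $S\le T$. By appending rounds with zero losses, we may also assume that $T\ge2$ is a power of two.

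\subsection{Pools of Reachable Arms}
Let $r=\lceil\sqrt{M/\Gamma}\rceil$. The \emph{pool} $\mathcal P_\lambda$ is the set of arms reachable from $\lambda$ in at most $r$ moves. Its size is at most $A=1+\Gamma r$. A competition needs a new pool only once in $r$ moves. We will pay for a search through $A$ arms at each move, and for a search through all $M$ arms at each change of pool. The choice of $r$ balances these costs.

\subsection{Improvement over a Baseline}
Algorithm~\ref{alg:weak} is given a baseline arm $\beta_t$ at the start of each round. Its task is to recover a small fraction of the amount by which a competition beats the baseline. In each block it draws $K$ candidate arms. It exploits them using Exp3 and, in separate rounds, tests them against the baseline. A candidate that passes raises the weights of the pools containing it. Section~\ref{sec:layers} combines copies of this procedure into a learner with small regret.

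\begin{algorithm}[!t]
\caption{Improvement over a Baseline}\label{alg:weak}
\small
\begin{algorithmic}[1]
\STATE Draw $\tau$ uniformly from $\{1,2,4,\ldots,T\}$. If $\tau\notin[g,T/S]$, select $\beta_t$ in every round and skip the remaining steps.
\STATE Let $q_1$ be uniform on $\Omega$.
\FOR{each block $b=1,\ldots,T/\tau$ of $\tau$ rounds}
\STATE Draw $a_1,\ldots,a_K$ independently from
$$\nu_b(a)=\frac1{2M}+\frac12\sum_{\lambda:a\in\mathcal P_\lambda}\frac{q_b(\lambda)}{|\mathcal P_\lambda|}.$$
\STATE Start Exp3 with rate $\eta$, prior $1-1/T$ on following the baseline, and prior $1/(KT)$ on each candidate.
\STATE Open $K$ tests with scores $z_u=0$.
\FOR{each round $t$ of the block}
\STATE Independently choose one of the following cases.
\STATE \quad With probability $1/2$, take a step of Exp3.
\STATE \quad For each open $u$, with probability $\rho$, select $\beta_t$ and add its loss to $z_u$.
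\STATE \quad For each open $u$, with probability $\rho$, select $a_u$ and subtract its loss from $z_u$.
\STATE \quad With the remaining probability, select $\beta_t$.
\STATE Close any test with $z_u<-\rho gL$.
\ENDFOR
\STATE An open test with $z_u\ge3\rho g/4$ passes. If none passes, set $c_b=0$. Otherwise let $a^*$ be the first passing candidate and set
$$c_b(\lambda)=\frac{\one_{a^*\in\mathcal P_\lambda}}{2M\nu_b(a^*)}.$$
\STATE Update
$$q_{b+1}(\lambda)=\Big(1-\frac1T\Big)\frac{q_b(\lambda)(1+c_b(\lambda))}{1+\langle q_b,c_b\rangle}+\frac1{T|\Omega|}.$$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here Exp3 means exponential weights on importance weighted losses. Consider $d$ options with prior $p$, and $u$ rounds of fixed losses in $[0,1]$. Its expected regret against option $j$ is at most
\begin{align}
\frac{\log(1/p_j)}{\eta}+\frac{\eta du}2.\label{eq:exp3}
\end{align}
This is the standard analysis in \cite[Section 3.1]{survey}, started from the weights $p$.

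\section{Parameter Design and Regret Analysis}\label{sec:upper}
\subsection{Notations and Definitions}
Fix the losses, a baseline sequence and a competition $s$.
\begin{enumerate}
\item $L=\log_2(2T)$ is the number of possible block lengths.
\item $W_0=(1+S/r)\log(e|\Omega|T)$ bounds the code length of the sequence of pools.
\item $K=\lceil A+MW_0/S\rceil$ is the number of candidates.
\item $g=\sqrt{1000KLT/S}$ is the advantage that a test looks for.
\item $\rho=\tau S/(4KT)$ and $\eta=16L/g$.
\item $\Adv_I(a)=\sum_{t\in I}(l_{t,\beta_t}-l_{t,a})$ for an interval $I$.
\item $\Adv(s)=\sum_{t=1}^T(l_{t,\beta_t}-l_{t,s_t})$.
\item A dyadic interval $I$ of length at most $T/S$ is \emph{useful} if $s$ is a constant arm $a$ on $I$ and $\Adv_I(a)\ge g$.
\item $H_\tau$ is the set of useful intervals of length $\tau$ that contain no smaller useful interval.
\end{enumerate}
Note that $H_\tau$ is empty unless $g\le\tau\le T/S$. In that range, $K\le T$ and $2K\rho\le1/2$, so the probabilities in Algorithm~\ref{alg:weak} are valid.

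\subsection{Performance Analysis}
\begin{lemma}\label{lem:dyadic}
We have $\Adv(s)\le gL(3S+\sum_\tau|H_\tau|)$. On every prefix of an interval in $H_\tau$, the advantage of $s$ is at least $g-gL$.
\end{lemma}
\begin{proof}
Partition $[T]$ into at most $2S$ dyadic intervals of the largest length not exceeding $T/S$. Repeatedly halve any interval that is useful or on which $s$ is not constant. Singletons are never halved, because $g>1$.

At most $SL$ dyadic intervals contain a switch. At most $L\sum_\tau|H_\tau|$ are useful, since each useful interval contains a minimal one. The final partition therefore has at most $2S+SL+L\sum_\tau|H_\tau|$ parts, each with advantage below $g$.

A proper suffix of a minimal useful interval splits into at most $L$ smaller dyadic intervals. Each has advantage below $g$. Subtracting the suffix from the whole interval gives the second claim.
\end{proof}

For the next two lemmas, fix $\tau\in[g,T/S]$. Call an arm \emph{promising} in a block $I$ if $\Adv_I(a)\ge g/2$.

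\begin{lemma}\label{lem:test}
Condition on the past and on the candidates of a block. With probability at least $1-1/(4T)$, only promising candidates pass and, if the block is in $H_\tau$, every candidate equal to the arm of $s$ passes. Each test adds at most $\rho gL+1$ to the expected loss relative to the baseline.
\end{lemma}
\begin{proof}
For the analysis, continue every score as if its test were never closed. Its increments are independent over time, lie in $[-1,1]$ and have second moment at most $2\rho$. Its mean after a prefix $I'$ is $\rho\Adv_{I'}(a_u)$. By Bernstein's inequality and $g\le\tau$, a deviation of $\rho g/4$ has probability at most
\begin{align*}
2\exp\left(-\frac{\rho^2g^2/16}{4\rho\tau+\rho g/3}\right)
\le2\exp\left(-\frac{\rho g^2}{70\tau}\right)\le2e^{-3L},
\end{align*}
where we used $\rho g^2/\tau=250L$. A union bound over the $K\tau\le T^2$ pairs of tests and prefixes gives $1/(4T)$.

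If there is no such deviation, every passing candidate is promising. In a block of $H_\tau$, Lemma~\ref{lem:dyadic} also shows that a test of the competition's arm stays open, and so it passes.

While a test is open, its expected excess loss in a round is the negative of its expected score increment. Its final score is at least $-\rho gL-1$, which proves the last claim.
\end{proof}

Let $h_b$ be the probability, given the earlier blocks, that some candidate in block $b$ is promising. Put $h=\sum_b\E h_b$.

\begin{lemma}\label{lem:pool}
We have $|H_\tau|\le9h+16S$.
\end{lemma}
\begin{proof}
Record the class of the competition at the start and after every $r$th move. Let $\omega_b$ be the latest recorded class at the first round of block $b$. This sequence changes at most $S/r$ times. In a block of $H_\tau$, the arm of $s$ belongs to $\mathcal P_{\omega_b}$.

The fraction $q_b(\omega_b)(1+c_b(\omega_b))/(1+\langle q_b,c_b\rangle)$ is at most one. The next weight $q_{b+1}(\omega_{b+1})$ is at least this fraction times $1-1/T$ if the class stays, and times $1/(T|\Omega|)$ if it changes. Multiplying these inequalities and using $(1-1/T)^{T-1}\ge1/e$ gives
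\begin{align*}
\sum_b\log(1+c_b(\omega_b))\le\sum_b\log(1+\langle q_b,c_b\rangle)+W_0.
\end{align*}
The first term of $\nu_b$ ensures $0\le c_b\le1$, so
\begin{align}
\frac12\sum_bc_b(\omega_b)\le\sum_b\langle q_b,c_b\rangle+W_0.\label{eq:share}
\end{align}
The second term of $\nu_b$ ensures $\langle q_b,c_b\rangle\le A/M$. By Lemma~\ref{lem:test}, some test passes with conditional probability at most $h_b+1/(4T)$. The right side of \eqref{eq:share} thus has mean at most $(A/M)(h+1)+W_0$.

Now take a block in $H_\tau$, with competition arm $a$. The conditional probability that one candidate is $a$ and no other candidate is promising is at least $K\nu_b(a)(1-h_b)$. In that event, Lemma~\ref{lem:test} gives $a^*=a$ with probability at least $1/2$. Hence the conditional mean of $c_b(\omega_b)$ is at least $K(1-h_b)/(4M)$. Taking expectations in \eqref{eq:share},
\begin{align*}
\frac K{8M}(|H_\tau|-h)\le\frac AM(h+1)+W_0.
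\end{align*}
The result follows from $A\le K$ and $MW_0\le KS$.
\end{proof}

\begin{lemma}\label{lem:weak}
For all fixed losses in $[0,1]$, baseline sequences and competitions, Algorithm~\ref{alg:weak} satisfies
\begin{align*}
\E\sum_t(l_{t,\beta_t}-l_{t,i_t})\ge\gamma\Adv(s)-R_0,
\end{align*}
where $\gamma=1/(72L^2)$ and $R_0=4gSL$.
\end{lemma}
\begin{proof}
Fix $\tau\in[g,T/S]$. In a block, condition on the candidates and on the rounds given to Exp3, apply \eqref{eq:exp3}, and average over those rounds.

If a candidate is promising, compare with it. Since $\log(KT)/\eta\le g/8$, the expected gain over the baseline is at least $g/4-g/8-\eta K\tau$. Otherwise, compare with the baseline, which gives at least $-g/T-\eta K\tau$.

Including the tests, the total expected gain is at least
\begin{align*}
\frac{gh}8-g-\eta KT-\frac{KT}{\tau}(\rho gL+1)\ge\frac{gh}8-2gSL.
\end{align*}
Here we used $KT\rho/\tau=S/4$ and $KT/\tau\le KT/g=gS/(1000L)$. By Lemma~\ref{lem:pool}, the gain is at least $g|H_\tau|/72-3gSL$. This also holds for all other $\tau$, since then the gain is zero and $H_\tau$ is empty. Average over the $L$ values of $\tau$ and apply Lemma~\ref{lem:dyadic}.
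\end{proof}

\subsection{Designing the Layers}\label{sec:layers}
Let $d=\lceil\gamma^{-1}\log T\rceil$. Layer $d$ always proposes arm $1$. For $j=d-1,\ldots,0$, layer $j$ is an independent copy of Algorithm~\ref{alg:weak}, whose baseline is the proposal of layer $j+1$.

After all proposals in round $t$, draw a layer $j_t$ independently, with probabilities
\begin{align*}
p_j=\gamma(1-\gamma)^j\quad(j<d),\qquad p_d=(1-\gamma)^d.
\end{align*}
Select its proposal and report the observed loss to it. Report loss zero to every other layer.

\begin{lemma}\label{lem:boost}
The layered learner has expected regret $O(R_0L^2/\gamma^2)$ against every competition.
\end{lemma}
\begin{proof}
Let $V_j$ be the expected regret of the proposals of layer $j$, evaluated on the true losses in all rounds.

Condition on all $j_t$ and on the randomness of the layers with index above $j$. Layer $j$ then faces a fixed baseline and the fixed losses $l_{t,a}\one_{j_t=j}$, so Lemma~\ref{lem:weak} applies. The proposals in round $t$ are independent of $j_t$. Removing the conditioning therefore gives
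\begin{align*}
p_j(V_{j+1}-V_j)\ge\gamma p_jV_{j+1}-R_0.
\end{align*}
For $E_j=(1-\gamma)^jV_j$, this says $E_j\le E_{j+1}+R_0/\gamma$. Also $E_d\le(1-\gamma)^dT\le1$. The regret is
\begin{align*}
\sum_{j\le d}p_jV_j=\gamma\sum_{j<d}E_j+E_d
\le(1+\gamma d)\left(1+\frac{dR_0}{\gamma}\right),
\end{align*}
which has the stated order.
\end{proof}

\subsection{Designing the Range Estimates}\label{sec:range}
The following step adapts the clipping argument of \cite{chen}. We estimate the range in separate rounds, so that the inner learner still faces oblivious losses.

\begin{lemma}\label{lem:range}
Let $M\le T$. A learner with regret at most $R$ for losses in $[0,1]$ yields a translation and scale invariant learner with regret at most $D(8R+1+5\sqrt{MT})$ for arbitrary losses.
\end{lemma}
\begin{proof}
Observe $o=l_{1,1}$ in the first round and set $\delta=0$. In each later round, with probability $\epsilon=\sqrt{M/T}$, explore a uniformly random arm. If its loss $l$ has $|l-o|>\delta$, set $\delta=2|l-o|$ and start a new copy of the given learner.

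In the other rounds, follow the current copy, or select arm $1$ while $\delta=0$. Clip the loss to $[o-\delta,o+\delta]$ and map this interval onto $[0,1]$ before reporting it. Each copy receives zero losses in all rounds that it does not control, including those before its start. The selections are unchanged by any increasing affine map of the losses.

Given the exploration rounds and arms, each copy faces a fixed table. The radii at least double and never exceed $2D$. So the regret of the copies on the clipped losses is at most $8DR$. The first round and the exploration cost at most $D(1+\epsilon T)$.

Let $y_t=\max_a|l_{t,a}-o|$. Clipping changes the regret in round $t$ only if $y_t>\delta$, and then by at most $2y_t$. Consider such rounds with $y_t\in(2^{-j-1}D,2^{-j}D]$, for $j\ge0$. In each, a maximizing arm is explored with probability at least $\epsilon/M$, after which there are no more of them. Their expected number is at most $M/\epsilon$. Summing over $j$ bounds the clipping error by $4DM/\epsilon$.
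\end{proof}

\subsection{Expected Regret Bound}
\begin{theorem}\label{thm:upper}
For every network of growth $\Gamma$, there is a polynomial time, translation and scale invariant learner such that, for all oblivious losses and all competitions with at most $S$ moves,
\begin{align*}
R(s)=O\left(D\sqrt{T\big(M+S\sqrt{\Gamma M}\big)\log(2|\Omega|)}\,\log^8(2T)\right).
\end{align*}
\end{theorem}
\begin{proof}
For $M>T$, the trivial bound $DT$ suffices. Otherwise, Lemmas~\ref{lem:weak} and~\ref{lem:boost} give regret $O(gSL^7)=O(L^{15/2}\sqrt{KST})$ for losses in $[0,1]$. Since $A\le3\sqrt{\Gamma M}$ and $M/r\le\sqrt{\Gamma M}$,
\begin{align*}
KS=O\left(\big(M+S\sqrt{\Gamma M}\big)L\log(2|\Omega|)\right).
\end{align*}
Lemma~\ref{lem:range} completes the regret bound. The pools are found by graph search, and every update takes time polynomial in $|\Omega|$, $M$ and $T$.
\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}
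\begin{corollary}
Let $C_0$ be a sufficiently large constant. Among networks with growth $\Gamma$ and at most $(MS)^{C_0}$ classes, the largest minimax regret is
\begin{align*}
\min\left\{T,\ \sqrt{MT}+(\Gamma M)^{1/4}\sqrt{ST}\right\},
\end{align*}
up to factors polynomial in $\log(MST)$. The same holds for the regret divided by $D$ when the range is unknown.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with the bound $R(s)\le DT$.
\end{proof}

\begin{remark}
The improvement cannot be obtained from the bound in \cite{source} by choosing better transition weights. Suppose some competition changes arm $S$ times and $T>2S$. Varying its timing gives at least $\binom{T-1}{S}\ge2^S$ sequences. Any weights that cover these sequences have $W\ge S\log2$.
\end{remark}

\begin{remark}\label{rem:product}
Concatenating independent bandit problems cannot prove Theorem~\ref{thm:lower}. Suppose we choose $u$ rounds and a set of $d\ge2$ arms for each, and every combination is realized by a competition on the $\Gamma$-network of a word. Then $u\le S+1$, and counting positions gives
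\begin{align*}
d^u\le|\Omega|\binom{\Gamma S+u}{u}.
\end{align*}
So either $u\le\log_2|\Omega|$ or $du\le2e(\Gamma S+u)$. The resulting lower bound, of order $\sqrt{duT}$, is only $O(\sqrt{T(\Gamma S+M\log|\Omega|)})$.
\end{remark}

\begin{remark}
The lower bound also holds for symmetric transitions, since adding the reverse edges enlarges the competition class and at most doubles the growth. In the upper bound, knowledge of $T$ can be removed by doubling, since a competition restricted to an interval is again a competition. The algorithm does use the bound $S$, as \cite{source} uses a bound on $W$, and its analysis requires oblivious losses.
\end{remark}

We have determined, up to logarithms, how much the growth of a network can reduce bandit regret in the worst case. When the competition follows one known list, the term that depends on its moves scales with the fourth root of the number of arms. The logarithmic gap between our two theorems remains open, as does the regret of each individual network.

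\end{document}
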